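# The Largest Partial Correlation Test on a Factor Model Is Asymptotically Independent of Every Admissible Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bodnar and Reiß proposed three exact tests on a factor model, based on the largest partial correlation, the largest multiple correlation and the likelihood ratio. We ask whether these tests can be uniformly improved, and how far they are from tests that cannot. The likelihood ratio test is known to be admissible. We show that both maximum tests are inadmissible for every dimension $p\ge3$, every number $n\ge p$ of degrees of freedom and every level. In large dimensions they behave very differently. If $p/n\to c\in(0,1)$, the multiple correlation test agrees with an admissible test with null probability tending to one. In contrast, for $n-p\gg\ln p$, the partial correlation test is asymptotically independent of *all* admissible tests if and only if $n=o(p\ln p)$. Exactly in this range it has trivial power against every contiguous mixture of alternatives, and a test of vanishing size followed by a coin toss matches its power uniformly over all covariance matrices.

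## 1. Introduction

Factor models describe a large cross-section of asset returns by a few common variables. In their strict form they assert that no linear dependence remains once the factors are removed. Consider

$$\mathbf X_t=\mathbf B\mathbf f_t+\mathbf u_t,\qquad t=1,\dots,T,$$

with $K$ observable normal factors and independent errors $\mathbf u_t\sim\mathcal N_p(\mathbf 0,\boldsymbol\Sigma)$, which are independent of the factors. The hypothesis $H_0$ is that $\boldsymbol\Sigma$ is diagonal.

Let $n=T-K\ge p$ and $\nu=n-p+1$. The matrix $\mathbf W$ of residual sums of squares and products has the Wishart distribution $\mathcal W_p(n,\boldsymbol\Sigma)$. It is denoted by $\mathbf V_{11}^{-1}$ in Bodnar and Reiß [3]. Let $\mathbf R=(r_{ij})$ be its correlation matrix, let $\mathbf R^{-1}=(r^{ij})$, and let $g_{ij}=-r^{ij}/\sqrt{r^{ii}r^{jj}}$ be the sample partial correlations. The three statistics of [3] are

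$$T_{el}=\nu\max_{i<j}\frac{g_{ij}^2}{1-g_{ij}^2},\qquad T_{pr}=\frac{\nu}{p-1}\max_j\,(r^{jj}-1),\qquad T_{LR}\propto-\ln\det\mathbf R .$$

We write $\varphi_{el},\varphi_{pr},\varphi_{LR}$ for the corresponding tests of exact size $\alpha\in(0,1)$. In the simulations of [3], each of them wins in some scenario. This leaves open whether a fourth test beats one of them in *all* scenarios.

Here a test is a function $\psi(\mathbf W)\in[0,1]$, with power $\beta(\psi;\boldsymbol\Sigma)$. It is *inadmissible* if another test has no larger power under $H_0$, no smaller power elsewhere, and a different power function.

Several classical results are close to this question. Kiefer and Schwartz [13] proved that $\varphi_{LR}$ is admissible for $n>p$. Marden [19] found inadmissible tests in modified independence problems, and Cohen and Marden [4] showed that the maximum tests of Hartley and Cochran for equal variances are inadmissible. On the other hand, the test based on a single $g_{ij}$ is uniformly most powerful unbiased (Koldanov et al. [16]), and maxima of such statistics are standard in graphical modelling (Drton and Perlman [5]).

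A second line of work concerns large dimensions. Jiang [11] obtained the limit law of $\max|r_{ij}|$, and Feng et al. [8] proved its asymptotic independence of $\sum r_{ij}^2$. Fan, Liao and Yao [6] improve a test by adding a component of vanishing size. Kock and Preinerstorfer [15] give general conditions under which every test can be enhanced in this way, and Hansen, Ploberger and Tong [9] enhance a locally optimal covariance test. Such results produce *some* alternatives that a test misses, and they apply to good and bad tests alike. Lockhart [18] obtains trivial power against contiguous alternatives for invariant tests, as a cost of invariance.

Our main result, Theorem 2, is of a different kind. It gives independence from all admissible tests at once, bounds the power at every alternative, and identifies the exact range of $(n,p)$ in which this happens. The loss is not caused by invariance, since invariant mixtures of alternatives are covered too. We are not aware of an earlier result of this type for a test on a covariance matrix.

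Section 2 explains the role of convexity. Finite samples are treated in Section 3 and large dimensions in Section 4. Section 5 contains a summary, and the proofs are collected in the appendix.

## 2. Mathematical Motivation

We write ${\rm P}_0$ and ${\rm E}_0$ for $\boldsymbol\Sigma=\mathbf I$. The law of $\mathbf R$ does not change when the variables are rescaled, so we may take $\boldsymbol\Omega=\boldsymbol\Sigma^{-1}$ to have unit diagonal.

**Lemma 1.** *The density of the law of $\mathbf R$ with respect to its null law is*

$$L_{\boldsymbol\Sigma}(\mathbf R)=(\det\boldsymbol\Omega)^{n/2}\,{\rm E}\exp\Big(-\sum_{i<j}\omega_{ij}r_{ij}d_id_j\Big),$$

*where $d_1,\dots,d_p$ are independent $\chi_n$ variables. In particular, it is convex in $\mathbf R$.*

Thus for every prior $\pi$ the mixture $L_\pi=\int L_{\boldsymbol\Sigma}\,d\pi$ is convex. Admissibility forces convexity as well. We use the complete class theorem of Matthes and Truax [20], which for the Wishart family reads:

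**(MT)** *Every admissible test equals, almost everywhere, a nonrandomized test whose acceptance region is convex in $\mathbf R$ for each fixed $(w_{11},\dots,w_{pp})$.*

To see how $T_{el}$ conflicts with convexity, let $\mathbf S$ be the lower right $(p-2)\times(p-2)$ block of $\mathbf R$, and put

$$\mathbf a=\mathbf S^{-1/2}(r_{31},\dots,r_{p1})^\top,\qquad \mathbf b=\mathbf S^{-1/2}(r_{32},\dots,r_{p2})^\top,\qquad r=r_{12}.$$

For fixed $\mathbf S$ and $r$, the matrix $\mathbf R=\mathbf R(\mathbf a,\mathbf b)$ is affine in $(\mathbf a,\mathbf b)$. If $\mathbf Q=(q_{ij})$ is the Gram matrix of $\mathbf a$ and $\mathbf b$, then

$$g:=g_{12}=\frac{r-q_{12}}{\sqrt{(1-q_{11})(1-q_{22})}}. \tag{1}$$

For a short vector $\mathbf h$ orthogonal to $\mathbf a$ and $\mathbf b$, and a real number $s$, we have

$$\mathbf R(\mathbf a+\mathbf h,\mathbf b+s\mathbf h)=\tfrac12\mathbf R(\mathbf a+2\mathbf h,\mathbf b)+\tfrac12\mathbf R(\mathbf a,\mathbf b+2s\mathbf h). \tag{2}$$

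Neither move on the right changes $q_{12}$. We will show that, for random $\mathbf h$, neither is likely to leave a given convex set. Their midpoint then stays in the set too, although it changes $q_{12}$ by $s|\mathbf h|^2$. When $n=o(p\ln p)$, this change is large enough to reverse the decision of $\varphi_{el}$.

## 3. Small Samples: Both Maximum Tests Are Inadmissible

**Theorem 1.** *Let $n\ge p\ge3$, $\alpha\in(0,1)$ and $\varphi\in\{\varphi_{el},\varphi_{pr}\}$. There is a test $\psi(\mathbf R)$ of exact size $\alpha$, invariant under permutations and sign changes of the variables, such that $\beta(\psi;\boldsymbol\Sigma)>\beta(\varphi;\boldsymbol\Sigma)$ for every non-diagonal $\boldsymbol\Sigma$.*

The acceptance region of $\varphi_{pr}$ is convex, so this does not follow from (MT). The improvement comes from modifying the region near a corner, and it may be very small. The next section shows for which test the defect persists.

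## 4. High-Dimensional Asymptotics

From now on $\alpha$ is fixed, $p\to\infty$ and $n=n(p)$. A sequence of priors $\pi$ is called *contiguous* if the mixture laws of $\mathbf R$ are contiguous to its null laws. We put $\beta(\psi;\pi)=\int\beta(\psi;\boldsymbol\Sigma)\,d\pi$.

### 4.1 The Test Based on $T_{el}$

**Theorem 2.** *Let $\nu/\ln p\to\infty$. The following statements are equivalent.*

*(a) $n/(p\ln p)\to0$.*

*(b) With the supremum taken over all convex Borel sets $C$,*
$$\delta_p:=\sup_C\big|{\rm P}_0(\varphi_{el}=1,\ \mathbf R\in C)-\alpha\,{\rm P}_0(\mathbf R\in C)\big|\to0.$$

*(c) $\sup_\psi|{\rm Cov}_0(\varphi_{el},\psi)|\to0$, where $\psi$ runs over all admissible tests of any size.*

*(d) There are tests $\chi_p(\mathbf R)$ with ${\rm E}_0\chi_p\to0$ such that, uniformly over all positive definite $\boldsymbol\Sigma$,*
$$\beta(\varphi_{el};\boldsymbol\Sigma)\le\alpha+(1-\alpha)\,\beta(\chi_p;\boldsymbol\Sigma)+o(1).$$

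*(e) $\beta(\varphi_{el};\pi)\to\alpha$ for every contiguous sequence of priors.*

*Moreover, if $\liminf n/(p\ln p)>0$, then for every $\gamma<1$ there is a contiguous sequence of priors with $\liminf\beta(\varphi_{el};\pi)\ge\gamma$.*

The theorem covers the regime $p/n\to c\in(0,1)$ of [3], where (a) holds. By (b), the decision of $\varphi_{el}$ is then asymptotically independent of any collection of convex or concave statistics, jointly. Examples are $T_{pr}$, $T_{LR}$, $\max|r_{ij}|$, $\sum r_{ij}^2$ and the extreme eigenvalues of $\mathbf R$.

The bound in (d) is the power of the following rule: apply $\chi_p$, and if it accepts, reject anyway with probability $\alpha$. So $\varphi_{el}$ does detect strong alternatives, but asymptotically its whole level buys no more power than a coin toss.

### 4.2 The Test Based on $T_{pr}$

**Theorem 3.** *Let $p/n\to c\in(0,1)$.*

*(a) The size $\alpha$ test $\psi_p$ that rejects for large values of*
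$$(\det\mathbf R)^{-1/2}\sum_{j=1}^p(r^{jj})^{(n-p)/4} \tag{3}$$
*is admissible, and ${\rm P}_0(\psi_p\ne\varphi_{pr})\to0$.*

*(b) There are tests $\varphi_p^*(\mathbf R)\ge\varphi_{pr}$ of size $\alpha+o(1)$ such that $\beta(\varphi_p^*;\boldsymbol\Sigma)\ge\beta(\varphi_{el};\boldsymbol\Sigma)-o(1)$ uniformly in $\boldsymbol\Sigma$.*

By (b), a single test attains the better of the two powers everywhere, without dividing the level between $\varphi_{el}$ and $\varphi_{pr}$.

## 5. Summary

When $p/n\to c\in(0,1)$, the three tests of [3] fall into three different classes. The likelihood ratio test is admissible. The test based on $T_{pr}$ is inadmissible, but under the null it is asymptotically equivalent to an explicit admissible test. The test based on $T_{el}$ is inadmissible and asymptotically independent of every admissible test.

These conclusions concern the global hypothesis. They do not affect the use of the $g_{ij}$ for locating conditionally dependent pairs. The tests $\chi_p$ and $\varphi_p^*$ come from a minimax argument and are not explicit, and we give no rates of convergence. The regime $n-p=O(\ln p)$ is covered by Theorem 1 only.

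## 6. Appendix

We realize $\mathbf W$ as the Gram matrix of the columns of an $n\times p$ normal matrix. Under ${\rm P}_0$, the $w_{ii}$ are independent $\chi^2_n$ variables, independent of $\mathbf R$. Projecting the first two normalized columns on the span of the others shows, for $n\ge p\ge3$, that:

- $\mathbf S,\mathbf a,\mathbf b,g$ are independent;
- $\mathbf a$ and $\mathbf b$ are spherically distributed, with $q_{11},q_{22}\sim{\rm Beta}(\frac{p-2}2,\frac{\nu+1}2)$;
- $g$ has density proportional to $(1-x^2)^{(\nu-2)/2}$.

### Proof of Lemma 1

The density ratio of $\mathbf W$ is $(\det\boldsymbol\Omega)^{n/2}\exp(-\sum_{i<j}\omega_{ij}r_{ij}\sqrt{w_{ii}w_{jj}})$. Take its conditional expectation given $\mathbf R$ under ${\rm P}_0$. ∎

### Proof of Theorem 1

*Step 1: normalized likelihood ratios.* For a positive definite correlation matrix $\mathbf A$, let $|\mathbf A|^2=\sum_{i<j}a_{ij}^2$ and $\Psi(\mathbf A)={\rm E}\exp(-\sum_{i<j}a_{ij}d_id_j)$, where the $d_i$ now carry independent random signs. The function $\Psi$ is smooth and convex. At $\mathbf I$ it has value one, zero gradient and a positive definite Hessian. Its domain is bounded, so $\Psi(\mathbf A)\ge1+c_1|\mathbf A|^2$ for some $c_1>0$.

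For $\boldsymbol\Omega\ne\mathbf I$, let $F_{\boldsymbol\Omega}(\mathbf R)$ be the average of $\{\Psi(\boldsymbol\Omega\circ\mathbf P\mathbf R\mathbf P^\top)-1\}/|\boldsymbol\Omega|^2$ over permutation matrices $\mathbf P$. Here $\circ$ is the entrywise product. Then $F_{\boldsymbol\Omega}$ is convex and vanishes at $\mathbf I$, so that

$$\nabla F_{\boldsymbol\Omega}(\mathbf R)\cdot(\mathbf R-\mathbf I)\ge F_{\boldsymbol\Omega}(\mathbf R)\ge c_1|\mathbf R|^2\Big/\binom p2. \tag{4}$$

Since $\boldsymbol\Omega\circ\mathbf R\succeq\lambda_{\min}(\mathbf R)\mathbf I$, the second derivatives of $F_{\boldsymbol\Omega}$ are bounded on compact sets of positive definite $\mathbf R$, uniformly in $\boldsymbol\Omega$. So are the first derivatives, which vanish at $\mathbf I$.

If $f(\mathbf R)$ is bounded, invariant under signed permutations and has ${\rm E}_0f=0$, Lemma 1 gives

$${\rm E}_{\boldsymbol\Sigma}f=(\det\boldsymbol\Omega)^{n/2}|\boldsymbol\Omega|^2\,{\rm E}_0(fF_{\boldsymbol\Omega}). \tag{5}$$

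*Step 2: a corner.* Consider the plane $r_{12}=r_{13}=x$, $r_{23}=y$, with all other correlations zero. There $\Delta=\det\mathbf R=(1-y)(1+y-2x^2)$. Each statistic is an increasing function of $\max(f_1,f_2)$, where

$$T_{el}:\ f_1=\frac{x^2(1-y)^2}{\Delta},\ \ f_2=\frac{(y-x^2)^2}{\Delta};\qquad T_{pr}:\ f_1=\frac{1-y^2}\Delta,\ \ f_2=\frac{1-x^2}\Delta .$$

On the segment $x=y\in(-\frac12,0)$ we have $f_1=f_2$. The common value is $x^2/(1+2x)$ for $T_{el}$ and $(1+x)/\{(1-x)(1+2x)\}$ for $T_{pr}$. It has nonzero derivative and range $(0,\infty)$ or $(1,\infty)$, respectively. Hence it equals the critical value $t$ at some point $\mathbf R_0$ of the segment.

In both cases $f_1-f_2$ is a smooth positive multiple of $x^2-y^2$. So $(f_1,f_2)$ are local coordinates of the plane at $\mathbf R_0$. Let $\mathbf R_1(\varepsilon)$ and $\mathbf R_2(\varepsilon)$ have coordinates $(t-\varepsilon,t)$ and $(t,t-\varepsilon)$. Choose real $m_1,m_2$ with $m_1\mathbf R_1'(0)+m_2\mathbf R_2'(0)=\mathbf R_0-\mathbf I$.

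*Step 3: the improvement.* The signed measure $\mu=\sum_im_i(\delta_{\mathbf R_i(\varepsilon)}-\delta_{\mathbf R_0})$ has total mass zero. Uniformly in $\boldsymbol\Omega$,

$$\int F_{\boldsymbol\Omega}\,d\mu=\varepsilon\,\nabla F_{\boldsymbol\Omega}(\mathbf R_0)\cdot(\mathbf R_0-\mathbf I)+O(\varepsilon^2).$$

By (4), we can fix $\varepsilon$ so that $\inf_{\boldsymbol\Omega}\int F_{\boldsymbol\Omega}\,d\mu>0$.

Each atom of $\mu$ is a limit of interior points of both the acceptance and the rejection region. Spread each positive atom over a small nearby ball in the acceptance region, and each negative atom over one in the rejection region. The gradient bound keeps the infimum positive. Now average over signed permutations.

The resulting measure has a bounded density $f$ with respect to the null law. It satisfies ${\rm E}_0f=0$, $f\ge0$ where $\varphi=0$, and $f\le0$ where $\varphi=1$. By (5), $\psi=\varphi+f/\|f\|_\infty$ has the required properties. ∎

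### Auxiliary Results for Theorem 2

Assume $\nu/\ln p\to\infty$. Let $N(u)=\#\{i<j:|g_{ij}|>u\}$ and $\lambda(u)={\rm E}_0N(u)$. Define $u=u(p)$ by $\lambda(u)=\lambda:=-\ln(1-\alpha)$. The density of $g$ gives

$${\rm P}_0(|g|>v)=e^{-(1+o(1))\nu v^2/2}\qquad\text{if } v\to0,\ \nu v^2\to\infty. \tag{6}$$

Therefore $\nu u^2\sim4\ln p$ and $u\to0$. For fixed real $\kappa$, put

$$\varepsilon=\frac1{\nu u}\to0,\qquad u_\kappa=u-\kappa\varepsilon,\qquad {\rm P}^{[\kappa]}={\rm P}_0(\,\cdot\mid g>u_\kappa).$$

For $x\ge0$, the ratio of the densities of $g$ at $u_\kappa+x\varepsilon$ and at $u_\kappa$ tends to $e^{-x}$ and is eventually bounded by $e^{-x/2}$. Hence

$$(g-u_\kappa)/\varepsilon\to{\rm Exp}(1)\ \text{ in total variation under }{\rm P}^{[\kappa]},\qquad \lambda(u_\kappa)\to e^\kappa\lambda. \tag{7}$$

**Lemma 2.** *For fixed $\kappa$, ${\rm Var}_0N(u_\kappa)\le\lambda(u_\kappa)+o(1)$.*

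*Proof.* Let $A_{ij}=\{|g_{ij}|>u_\kappa\}$. It suffices to show that

$${\rm P}_0(A_{12}\cap A_{13})=o(p^{-3}),\qquad {\rm P}_0(A_{12}\cap A_{34})\le{\rm P}_0(A_{12})^2+o(p^{-4}).$$

The variables $t_j=\sqrt\nu\,g_{1j}/(1-g_{1j}^2)^{1/2}$ are the $t$-statistics in the regression of the first column on the others. Given those columns, $t_2\pm t_3$ is $\sqrt{2(1\pm\varrho)}$ times a Student variable with $\nu$ degrees of freedom. Here $\varrho$ has the law of $g$ with $\nu+1$ in place of $\nu$, so ${\rm P}_0(|\varrho|>0.1)=o(p^{-3})$. On $A_{12}\cap A_{13}$, one of $|t_2\pm t_3|$ exceeds $(4+o(1))\sqrt{\ln p}$. For $|\varrho|\le0.1$ this has probability at most $p^{-4/1.1+o(1)}$ by (6). This proves the first bound.

The leading $4\times4$ block $\mathbf V$ of $\mathbf W^{-1}$ has density proportional to $(\det\mathbf V)^{-(\nu+8)/2}\exp(-\frac12{\rm tr}\,\mathbf V^{-1})$. Write its diagonal $2\times2$ blocks as $\mathbf X^{-1},\mathbf Y^{-1}$ and its off-diagonal block as $\mathbf X^{-1/2}\mathbf C\mathbf Y^{-1/2}$. Both $\mathbf X$ and $\mathbf Y$ are $\mathcal W_2(\nu+1,\mathbf I)$. The ratio of their joint density to the product of the marginals is proportional to

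$$\det\mathbf X\det\mathbf Y\int_{\|\mathbf C\|<1}\frac{\exp\big(-\frac12{\rm tr}\,\mathbf X\{(\mathbf I-\mathbf C\mathbf C^\top)^{-1}-\mathbf I\}-\frac12{\rm tr}\,\mathbf Y\{(\mathbf I-\mathbf C^\top\mathbf C)^{-1}-\mathbf I\}\big)}{\det(\mathbf I-\mathbf C\mathbf C^\top)^{(\nu+8)/2}}\,d\mathbf C .$$

Let $E$ be the event that $\|\mathbf X/\nu-\mathbf I\|$ and $\|\mathbf Y/\nu-\mathbf I\|$ are at most $(\ln p/\nu)^{1/4}$. By Bernstein's inequality, $E^c$ has probability $o(p^{-4})$ under both the joint and the product law.

On $E$ the integrand is eventually at most $\exp(-\nu\|\mathbf C\|_F^2/4)$, because $-\ln(1-s^2)\le s^2/(1-s^2)$ for each singular value $s$. After the substitution $\mathbf C=\tilde{\mathbf C}/\sqrt\nu$, it tends to $\exp(-\|\tilde{\mathbf C}\|_F^2/2)$. By dominated convergence, the density ratio equals $c_\nu(1+o(1))$ uniformly on $E$, for some constants $c_\nu$. Since $E$ has probability tending to one under both laws, $c_\nu\to1$. As $A_{12}$ depends only on $\mathbf X$ and $A_{34}$ only on $\mathbf Y$, the second bound follows. ∎

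The next lemma is a form of the noise stability of convex sets. That phenomenon is known from the surface area bounds of Ball [1] and Livshyts [17]; see also Klivans et al. [14]. We prove the version we need by working on a random circle, in the spirit of Kane [12].

**Lemma 3.** *Let $\mathbf x$ be spherically distributed in dimension at least two, with $|\mathbf x|$ continuously distributed. Given $\mathbf x$, let $\mathbf h$ be uniform on the sphere of radius $\tau$ in $\mathbf x^\perp$. For every convex Borel set $D$ and every $J\ge1$,*

$${\rm P}(\mathbf x\in D,\ \mathbf x+\mathbf h\notin D)\le1/J+3d,$$

*where $d$ is the total variation distance between the laws of $|\mathbf x|^2$ and $|\mathbf x|^2+(J^2+1)\tau^2$.*

*Proof.* Put $\rho=|\mathbf x|$. Comparing the two distribution functions shows that $\rho^2$ lies in any given interval of length $(J^2+1)\tau^2$ with probability at most $d$. In particular, ${\rm P}(\rho\le J\tau)\le d$.

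For $\rho>J\tau$, let $\sigma$ be the segment of the ray through $\mathbf x+\mathbf h$ on which the squared norm lies in $[\rho^2-J^2\tau^2,\rho^2+\tau^2]$. This ray is independent of $\rho$ and meets $D$ in an interval. Hence $\sigma$ meets both $D$ and $D^c$ with probability at most $2d$. Since $\mathbf x+\mathbf h\in\sigma$, it remains to bound the probability that $\mathbf x\in D$ and $\sigma\cap D=\emptyset$.

Condition on $\rho$ and on the oriented plane spanned by $\mathbf x,\mathbf h$. The polar angle of $\mathbf x$ is uniform, and $\sigma$ lies ahead of it by the angle $\theta=\arctan(\tau/\rho)$. Let $\phi=\arcsin(J\tau/\rho)\ge J\theta$, and let $B$ be the set of angles for which the event occurs.

Suppose $\omega,\omega'\in B$ with $\theta\le\omega'-\omega\le2\phi$. The chord joining the two points lies in $D$ and stays at distance at least $\rho\cos\phi=(\rho^2-J^2\tau^2)^{1/2}$ from the origin. It therefore meets the segment at angle $\omega+\theta$, which contradicts $\omega\in B$. So every arc of length $2\phi$ meets $B$ in measure at most $\theta$. The probability of $B$ is at most $\theta\lceil\pi/\phi\rceil/(2\pi)\le\theta/\phi\le1/J$. ∎

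**Lemma 4.** *Assume (a), and put $\eta=1/(nu)$. Fix $\kappa$ and a symmetric $2\times2$ matrix $\mathbf H$. The law of $(\mathbf Q+\eta\mathbf H,r)$ under ${\rm P}^{[\kappa]}$ and the law of $(\mathbf Q,r)$ under ${\rm P}^{[\kappa+h_{12}]}$ are at total variation distance $o(1)$.*

*Proof.* Under every ${\rm P}^{[\kappa]}$, the matrix $\mathbf Q$ has its null law and is independent of $g$. Its diagonal entries are independent beta variables whose parameters diverge, with standard deviation of order $\sqrt{p\nu/n^3}$. The ratio $q_{12}/\sqrt{q_{11}q_{22}}$ is independent of them and is a coordinate of a uniform unit vector in $\mathbb R^{p-2}$. So $q_{12}$ fluctuates on the scale $\sqrt p/n\ge\sqrt{p\nu/n^3}$.

By Stirling's formula and Scheffé's lemma, the standardized vector $(q_{11},q_{22},q_{12})$ converges in total variation to a standard normal vector. Condition (a) gives

$$\frac{\eta^2}{p\nu/n^3}=\frac{n}{p\nu u^2}\sim\frac n{4p\ln p}\to0.$$

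Hence $\mathbf Q$ and $\mathbf Q'=\mathbf Q+\eta\mathbf H$ are at total variation distance $o(1)$.

Let $z$ be the denominator in (1), and let $z',g'$ be computed from $(\mathbf Q',r)$. They are well defined with probability tending to one. Since $1-q_{ii}=(\nu/n)(1+o_P(1))$ and $n\eta/\nu=\varepsilon$, we have

$$A:=z/z'=1+O_P(\varepsilon),\qquad \eta/z'=\varepsilon(1+o_P(1)).$$

From $g'=Ag-\eta h_{12}/z'$ we obtain

$$\frac{g'-u_{\kappa+h_{12}}}{\varepsilon}=A\,\frac{g-u_\kappa}\varepsilon+\frac{u_\kappa(A-1)}\varepsilon+h_{12}\Big(1-\frac{\eta}{\varepsilon z'}\Big).$$

The factor $A$ and the last two terms depend only on $\mathbf Q$. They tend in probability to $1$, $0$ and $0$. By (7), the conditional law of the left side given $\mathbf Q'$ tends to ${\rm Exp}(1)$ in total variation, in probability. So $(\mathbf Q',g')$ is within $o(1)$ of the law of $(\mathbf Q,g)$ under ${\rm P}^{[\kappa+h_{12}]}$. Solving (1) for $r$ finishes the proof. ∎

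**Lemma 5.** *Assume (a). Let $N_{ij}$ count the pairs other than $(i,j)$ whose absolute partial correlation exceeds $u$. For fixed $\kappa,\kappa'$, uniformly over convex $C$ and integers $k$,*

$${\rm P}^{[\kappa]}(\mathbf R\in C,\ N_{12}=k)={\rm P}^{[\kappa']}(\mathbf R\in C,\ N_{12}=k)+o(1).$$

*Proof.* Work under ${\rm P}^{[\kappa]}$, and let $s=\kappa'-\kappa\ne0$. Take $\mathbf h$ uniform on the sphere of radius $\sqrt\eta$ in $\{\mathbf a,\mathbf b\}^\perp$, and set $\mathbf R'=\mathbf R(\mathbf a+\mathbf h,\mathbf b+s\mathbf h)$.

*Step 1: the law of $\mathbf R'$.* The new Gram matrix is $\mathbf Q+\eta(1,s)^\top(1,s)$. The new pair of vectors, together with $r$, is independent of $\mathbf S$. Its law is invariant under simultaneous orthogonal transformations of the two vectors, and so is determined by the joint law of the Gram matrix and $r$. By Lemma 4, the law of $\mathbf R'$ is within $o(1)$ of that of $\mathbf R$ under ${\rm P}^{[\kappa']}$.

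*Step 2: $\mathbf R'$ stays in $C$.* Condition on $(\mathbf S,r,\mathbf b,q_{12})$. The component $\mathbf x$ of $\mathbf a$ orthogonal to $\mathbf b$ is spherically distributed in $\mathbf b^\perp$, with $|\mathbf x|^2=q_{11}-q_{12}^2/q_{22}$. The condition $\mathbf R\in C$ defines a convex set of $\mathbf x$.

Apply Lemma 3 to $\mathbf x$ and $2\mathbf h$. The mean of the conditional distance $d$ is the total variation distance between $(\mathbf Q,r)$ and $(\mathbf Q+\eta\,{\rm diag}(4J^2+4,0),r)$. It tends to zero by Lemma 4. As $J$ is arbitrary,

$$\sup_C{\rm P}^{[\kappa]}\{\mathbf R\in C,\ \mathbf R(\mathbf a+2\mathbf h,\mathbf b)\notin C\}\to0.$$

The same holds for $\mathbf R(\mathbf a,\mathbf b+2s\mathbf h)$. By (2), $\sup_C{\rm P}^{[\kappa]}(\mathbf R\in C,\mathbf R'\notin C)\to0$.

*Step 3: $N_{12}$ does not change.* If an event $E$ is invariant under signed permutations, then ${\rm P}^{[\kappa]}(E)={\rm E}_0\{N(u_\kappa)1_E\}/\lambda(u_\kappa)$. By Lemma 2 and the Cauchy–Schwarz inequality, this tends to zero whenever ${\rm P}_0(E)$ does. Union bounds based on (6) and (7) therefore give two facts under ${\rm P}^{[\kappa]}$, each with probability tending to one. First, $\max|g_{ij}|\le2u$. Second, for any given sequence $\varepsilon'=o(\varepsilon)$, no $|g_{ij}|$ lies within $\varepsilon'$ of $u$. It thus suffices to show that

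$$\max_{\{i,j\}\ne\{1,2\}}|g_{ij}(\mathbf R')-g_{ij}(\mathbf R)|=o_P(\varepsilon). \tag{8}$$

Let $\mathbf v_3,\dots,\mathbf v_p$ be the normalized columns of $\mathbf S^{-1/2}$, and put

$$\mathbf z_i=\sqrt{\frac n\nu}\begin{pmatrix}\mathbf a^\top\mathbf v_i\\ \mathbf b^\top\mathbf v_i\end{pmatrix},\qquad\mathbf M=\frac n\nu\left\{\begin{pmatrix}1&r\\ r&1\end{pmatrix}-\mathbf Q\right\}=\mathbf I+o_P(1).$$

By block inversion, a diagonal rescaling of $\mathbf R^{-1}$ has leading block $\mathbf M^{-1}$. The rest of its first two rows consists of the columns $-\mathbf M^{-1}\mathbf z_i$, and its remaining entries are $\mathbf v_i^\top\mathbf v_j+\mathbf z_i^\top\mathbf M^{-1}\mathbf z_j$.

Each of $\mathbf a,\mathbf b,\mathbf h$ is spherically distributed and independent of $\mathbf S$. Hence its largest projection on the $\mathbf v_i$ is $O_P(\sqrt{\ln p/p})$ times its length. This gives $\max|\mathbf z_i|=O_P(u)$. In passing to $\mathbf R'$, the matrix $\mathbf M$ changes by $O(\varepsilon)$, and the $\mathbf z_i$ change uniformly by

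$$O_P\big(u/\sqrt{pu}\big)=O_P\big(\varepsilon\ln p/\sqrt{pu}\big)=o_P(\varepsilon).$$

The last step uses $pu\ge\sqrt p$, which holds eventually by (a).

So the diagonal entries of the rescaled inverse are uniformly $1+o_P(1)$ and change by $O_P(\varepsilon)$. The off-diagonal entries outside the leading block change by $o_P(\varepsilon)$. Since $\max|g_{ij}|=o_P(1)$, (8) follows.

The three steps give "$\le$" in the assertion. Interchanging $\kappa$ and $\kappa'$ gives "$\ge$". ∎

### Proof of Theorem 2

**(a) implies (b).** We verify Chen's characterizing identity for the Poisson law on the event $\{\mathbf R\in C\}$. Write $N=N(u)$, and let ${\rm av}$ denote the average over $i<j$. For fixed $k\ge0$,

$$(k+1)\,{\rm P}_0(\mathbf R\in C,N=k+1)=\lambda\ {\rm av}\,{\rm P}_0(\mathbf R\in C,N_{ij}=k\mid|g_{ij}|>u).$$

Signed permutations preserve convexity. So by Lemma 5 we may replace $u$ in the condition by $u_\kappa$, for any fixed $\kappa>0$, at a cost $o(1)$ that is uniform in $C$. Under the new condition, $N_{ij}=N$ except with probability $e^{-\kappa}+o(1)$, by (7). Furthermore, for any event $E$, Lemma 2 gives

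$$\big|{\rm av}\,{\rm P}_0(E\mid|g_{ij}|>u_\kappa)-{\rm P}_0(E)\big|\le{\rm E}_0\Big|\frac{N(u_\kappa)}{\lambda(u_\kappa)}-1\Big|\le(e^\kappa\lambda)^{-1/2}+o(1).$$

Letting $p\to\infty$ and then $\kappa\to\infty$, we obtain, uniformly in $C$,

$$(k+1)\,{\rm P}_0(\mathbf R\in C,N=k+1)=\lambda\,{\rm P}_0(\mathbf R\in C,N=k)+o(1).$$

Since ${\rm E}_0N=\lambda$, the variable $N$ is tight. Iterating and summing over $k$ yields

$${\rm P}_0(\mathbf R\in C,N=0)=e^{-\lambda}\,{\rm P}_0(\mathbf R\in C)+o(1)=(1-\alpha)\,{\rm P}_0(\mathbf R\in C)+o(1).$$

In particular, ${\rm P}_0(N=0)\to1-\alpha$. The events $\{N=0\}$ and $\{\varphi_{el}=0\}$ are nested, so they differ by probability $o(1)$. This proves (b).

**(b) implies (d) and (e).** Choose $M\to\infty$ with $M\delta_p\to0$. We have $\min(L_\pi,M)=\int_0^M1\{L_\pi>t\}\,dt$, and the sets $\{L_\pi\le t\}$ are convex. Thus, for every prior,

$$\big|{\rm E}_0\{(\varphi_{el}-\alpha)\min(L_\pi,M)\}\big|\le M\delta_p. \tag{9}$$

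For contiguous priors, ${\rm E}_0(L_\pi1\{L_\pi>M\})\to0$, which gives (e).

For an arbitrary prior, the test $\chi_\pi=1\{L_\pi>M\}$ has size at most $1/M$. By (9),

$$1-\beta(\varphi_{el};\pi)\ge(1-\alpha)\,{\rm E}_0\min(L_\pi,M)-M\delta_p\ge(1-\alpha)\{1-\beta(\chi_\pi;\pi)\}-M\delta_p. \tag{10}$$

The tests $\chi(\mathbf R)$ of size at most $1/M$ form a convex, weak\* compact set. The function $\alpha+(1-\alpha)\beta(\chi;\pi)-\beta(\varphi_{el};\pi)$ is affine and weak\* continuous in $\chi$, and affine in the finitely supported prior $\pi$. By (10), its maximum over $\chi$ is at least $-M\delta_p$ for each $\pi$. The minimax theorem [7] provides one test $\chi_p$ that achieves this bound for all $\pi$. Point masses give (d).

**The converse.** Suppose that $n\ge c_0p\ln p$ with $c_0>0$. We construct priors for which even the mixture law of $\mathbf W$ is contiguous to ${\rm P}_0$, and against which the power is eventually at least $\gamma$. They are modelled on the boundary mixtures of Ingster [10].

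Let $\bar\Phi$ be the standard normal tail, and define $y$ by $p^2\bar\Phi(y)=\alpha/2$. Then $y^2\sim4\ln p$ and $\lambda(y/\sqrt\nu)\to\alpha/2$. By the union bound, for large $p$ the test $\varphi_{el}$ rejects whenever some $\sqrt\nu|g_{ij}|$ exceeds $y$. For a constant $A>0$, put

$$\rho=0.9y/\sqrt n,\qquad k=\lceil A/\bar\Phi(0.1y)\rceil=p^{0.02+o(1)}.$$

Let $G$ be a uniformly chosen set of $k$ disjoint pairs, with adjacency matrix $\mathbf G$, and take $\boldsymbol\Sigma^{-1}=\mathbf I-\rho\mathbf G$.

Given $G$, the variables $x_e=w_e/\sqrt n$, $e\in G$, are independent. Each is a normalized sum of $n$ independent terms with uniformly bounded exponential moments. It has mean $0.9y(1+O(\rho^2))$ and variance $1+O(\rho^2)$. By Cramér's theorem [21, Ch. VIII], its tail probabilities at $o(n^{1/6})$ standard deviations are asymptotically equal to the normal ones. So for fixed $s$,

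$$k\,{\rm P}(x_e>y+s/y)\to Ae^{-s/10}. \tag{11}$$

*Contiguity.* The density ratio of $\mathbf W$ is $\Lambda={\rm E}_G\prod_{e\in G}\ell_e$, where $\ell_e=(1-\rho^2)^{n/2}e^{\rho w_e}$. Define $\Lambda_t$ in the same way with $\ell_e1\{x_e\le y+t/y\}$ in place of $\ell_e$. By (11), ${\rm E}_0(\Lambda-\Lambda_t)\le Ae^{-t/10}+o(1)$. Uniform integrability of $\Lambda$, and hence contiguity, follows if ${\rm E}_0\Lambda_t^2=O(1)$ for each fixed $t$.

Take two independent copies $G,G'$. A common pair is disjoint from all other pairs in $G\cup G'$. By exponential tilting and Cramér's theorem, it contributes the factor

$$m={\rm E}_0\big(\ell_e^21\{x_e\le y+t/y\}\big)=O\big(e^{0.81y^2}\bar\Phi(0.8y)\big)=O\big(y^{-1}e^{0.49y^2}\big).$$

Consequently $k^2m=O(ye^{y^2/2})=O(p^2)$.

The remaining $j\le2k$ pairs form a bipartite graph. Its adjacency matrix $\mathbf D$ satisfies $\|\mathbf D\|\le2$, ${\rm tr}\,\mathbf D={\rm tr}\,\mathbf D^3=0$ and ${\rm tr}\,\mathbf D^2=2j$. Without truncation, these pairs contribute

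$$(1-\rho^2)^{nj/2}\det(\mathbf I-\rho\mathbf D)^{-n/2}=\exp\{O(kn\rho^4)\}=1+o(1).$$

Finally, $G'$ contains $i$ prescribed disjoint pairs with probability at most $\{k/\binom{p-2k}2\}^i$. Therefore

$${\rm E}_0\Lambda_t^2\le(1+o(1))\,{\rm E}(1+m)^{|G\cap G'|}\le(1+o(1))\Big\{1+mk\Big/\binom{p-2k}2\Big\}^k=O(1).$$

*Power.* Condition on $G$ and on the $2\times2$ blocks $\mathbf W_e$, $e\in G$. By (11), with probability $1-\exp(-Ae^{-s/10})+o(1)$ there is a pair $e\in G$ with $x_e>y+s/y$, and all diagonal entries of these blocks are $n+O(\sqrt{n\ln p})$. Select the first such pair.

The span of the other $p-2$ columns is uniformly distributed and independent of the two columns of $e$. The partial correlation $g_e$ is the correlation in the Gram matrix of the residuals of these two columns. This matrix has conditional mean $(\nu+1)\mathbf W_e/n$. The squared projection of a unit vector on the span is a beta variable with variance at most $2p/n^2$. By polarization, the entries of the matrix have conditional variance $O(p)$.

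By Chebyshev's inequality, with conditional probability $1-O(J^{-2})$,

$$\sqrt\nu\,g_e\ge\Big(y+\frac sy\Big)\Big\{1-O\Big(\frac pn+\sqrt{\frac{\ln p}n}\Big)\Big\}-O\Big(J\sqrt{\frac pn}\Big)\ge y+\frac{s-c_2(1+J)}y$$

for large $p$. Here we used $p/n=O(y^{-2})$, and $c_2$ depends only on $c_0$. Choosing first $J$, then $s$, and then $A$ large makes the limiting power at least $\gamma$. This proves the last assertion of the theorem.

If (a) fails, use these priors with some $\gamma>\alpha$ along a subsequence. They contradict (d) and (e), and hence (b).

They contradict (c) as well. For $t>0$, the test $1\{\Lambda>t\}$ is the almost everywhere unique Neyman–Pearson test of $\boldsymbol\Sigma=\mathbf I$ against the mixture, because $\Lambda$ is analytic and nonconstant. It is therefore admissible. So (c) would give (9) with $\Lambda$ in place of $L_\pi$ and the supremum in (c) in place of $\delta_p$. The power would then tend to $\alpha$. ∎

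### Proof of Theorem 3

*Step 1: marginal and pairwise tails.* Let $X_j=\ln r^{jj}$, $\bar F(t)={\rm P}_0(X_j>t)$ and $\zeta=(\ln p)^2/n$. The null density of $X_j$ is proportional to $e^{-\nu x/2}(1-e^{-x})^{(p-3)/2}$. It is log-concave, its mode tends to $-\ln(1-c)$, and the second derivative of its logarithm is of exact order $n$ near the mode. Hence the mass farther than $n^{-1/3}$ from the mode is $o(p^{-2})$. Within $2n^{-1/3}$ of the mode, the logarithmic derivative is $O(n^{2/3})$. It follows that, uniformly in $t$,

$$\bar F(t-\zeta)\le(1+o(1))\bar F(t+\zeta)+o(p^{-2}). \tag{12}$$

Fix $t=t(p)$ by $p\bar F(t)=\lambda=-\ln(1-\alpha)$. For $j=1,2$ we have $X_j=-\ln(1-q_{jj})-\ln(1-g^2)$. The last term lies in $[0,\zeta]$ except with probability $o(p^{-2})$. As $q_{11}$ and $q_{22}$ are independent, (12) yields

$${\rm P}_0(X_1>t,X_2>t)\le\bar F(t-\zeta)^2+o(p^{-2})=\bar F(t)^2+o(p^{-2}). \tag{13}$$

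*Step 2: positive dependence.* Call a set *balanced* if it is convex and invariant under sign changes of the variables. Multiplying the off-diagonal entries of row and column $j$ by a number in $[0,1]$ maps a balanced set into itself. The sets $\{X_i\le x\}$ are balanced, because $r^{ii}$ is convex in $\mathbf R$.

Under ${\rm P}_0$, condition on the entries outside row and column $j$ and on the direction of the off-diagonal part of row $j$. The variable $X_j$ is independent of this information and increases with the length of that part. Hence every $X_i$ is a nondecreasing function of $X_j$, and the indicator of a balanced set is a nonincreasing one.

In particular, the indicators $1\{X_j>t\}$ are positively related. For their sum $N$, Corollary 2.C.4 of [2] bounds the total variation distance to the Poisson law with mean $\lambda$ by $\{{\rm Var}_0N-\lambda+2p\bar F(t)^2\}/\lambda$. This tends to zero by (13). So the nested events $\{\varphi_{pr}=0\}$ and $\{\max X_j\le t\}$ differ by probability $o(1)$.

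Chebyshev's association inequality gives ${\rm P}_0(\mathbf R\in C,X_j\le t)\ge{\rm P}_0(\mathbf R\in C)\{1-\bar F(t)\}$ for balanced $C$. Applying it successively for $j=1,\dots,p$, we find $\delta_p'\to0$ with

$${\rm P}_0(\varphi_{pr}=0,\ \mathbf R\in C)\ge(1-\alpha)\,{\rm P}_0(\mathbf R\in C)-\delta'_p\qquad\text{for all balanced }C. \tag{14}$$

*Step 3: part (a).* We use the device of Kiefer and Schwartz [13], with $b=(n-p)/4$ and $s_i>0$. Under the null hypothesis, take $\boldsymbol\Sigma^{-1}=\mathbf I+{\rm diag}(s_1,\dots,s_p)$ with weight $(\det\boldsymbol\Sigma)^{n/2}\prod_is_i^{b-1/2}\,ds$. Under the alternative, choose $j$ uniformly and take

$$\boldsymbol\Sigma^{-1}=\mathbf I+\sum_{i\ne j}s_i\mathbf e_i\mathbf e_i^\top+\mathbf z\mathbf z^\top\quad\text{with weight}\quad(\det\boldsymbol\Sigma)^{n/2}|z_j|^{2b}\prod_{i\ne j}s_i^{b-1}\,ds\,d\mathbf z,$$

where $\mathbf z\in\mathbb R^p$ and the $\mathbf e_i$ are the coordinate vectors. Both measures are finite because $2b+p<n$. For the second, substituting $z_i\mapsto\sqrt{1+s_i}\,z_i$ for $i\ne j$ turns the total mass into

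$$\Big\{\int_0^\infty s^{b-1}(1+s)^{-(n-1)/2}ds\Big\}^{p-1}\int_{\mathbb R^p}|z_j|^{2b}(1+|\mathbf z|^2)^{-n/2}d\mathbf z .$$

Gamma and normal integrals show that the ratio of the two marginal densities of $\mathbf W$ is proportional to

$$(\det\mathbf W)^{-1/2}\prod_iw_{ii}^{1/2}\sum_j\{w_{jj}(\mathbf W^{-1})_{jj}\}^b,$$

which is (3). It is analytic and nonconstant. Hence $\psi_p$ is an almost everywhere unique Bayes test, and so it is admissible.

Under ${\rm P}_0$, $\ln\det\mathbf R$ is tight after deterministic centring (see [3, Section 5.3]). Thus $b^{-1}$ times the logarithm of (3) equals a deterministic constant plus $\max X_j+O_P(\ln p/n)$. By (12), ${\rm P}_0(|\max X_j-t|\le\zeta)\to0$. So for a suitable critical value, the test based on (3) agrees with $\varphi_{pr}$ with probability tending to one. Adjusting its size from $\alpha+o(1)$ to $\alpha$ changes it on a set of probability $o(1)$.

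*Step 4: part (b).* Choose $M\to\infty$ with $M(\delta_p+\delta_p')\to0$. Consider the sign-invariant tests $\varphi^*\ge\varphi_{pr}$ of size at most $\alpha+1/M$. They form a convex, weak\* compact set. For these tests and for $\varphi_{el}$, a prior may be averaged over sign changes without changing the power. The sets $\{L_\pi\le x\}$ are then balanced.

For $\varphi^*=\max(\varphi_{pr},1\{L_\pi>M\})$, passing to complements in (14) and using the first inequality of (10) gives

$$\begin{aligned}1-\beta(\varphi^*;\pi)&\le{\rm E}_0\{(1-\varphi_{pr})\min(L_\pi,M)\}\\&\le(1-\alpha)\,{\rm E}_0\min(L_\pi,M)+M\delta_p'\\&\le1-\beta(\varphi_{el};\pi)+M(\delta_p+\delta'_p).\end{aligned}$$

As in the proof of Theorem 2, the minimax theorem provides one test $\varphi_p^*$ that satisfies this bound for all $\boldsymbol\Sigma$. ∎
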